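# A Projection-Free Proof of the Loss Bound for Online Learning of Pseudo-Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the loss bound of Shalev-Shwartz, Singer and Ng for their pseudo-metric online learning algorithm, POLA. The proof expands one square and checks the signs of three kinds of cross terms, one for each assumption on the target pseudo-metric. It uses no result on convex sets, nearest positive semi-definite matrices, or interlacing of eigenvalues. The assumptions and the constant are those of the original theorem. The same computation covers inexact eigenvectors, the sum of the unsquared losses, and the inseparable case.

## 1. Introduction

An online learner of pseudo-metrics is shown pairs of instances, one pair at a time, and must decide whether the two instances are similar. The POLA algorithm (Shalev-Shwartz et al., 2004) decides by comparing a quadratic form with a threshold. When it incurs a loss it adjusts both, and then it removes a negative eigenvalue or raises the threshold if needed. The main theorem on POLA bounds its cumulative squared hinge loss on separable data, independently of the dimension and of the number of rounds.

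The original proof follows Herbster (2001) and Crammer et al. (2003) in treating updates as projections. To reach the algorithm as it is run, it draws on three outside results:

1. the Pythagorean inequality for projections onto closed convex sets;
2. the formula for the nearest positive semi-definite (PSD) matrix;
3. the interlacing theorem, which shows, by induction over the rounds, that removing one eigenvalue yields this nearest matrix.

The shortest alternative we know is the standard analysis of Polyak's step size (Polyak, 1969; see Habring, 2026), which for the hinge loss is the passive-aggressive calculation of Crammer et al. (2006) followed by a projection. It replaces the first result by the non-expansiveness of projections, and it still has to identify the eigenvalue correction as a projection. Later accounts of this correction also treat it as a projection onto the PSD cone (Bellet et al., 2013; Heim et al., 2015).

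We show that all three results can be dropped, with no lemma in their place. Each change that POLA makes, including the eigenvalue correction, turns a single violated linear inequality into an equality. The target satisfies that inequality by assumption, so one computation handles the whole run.

The ingredients are classical. Our computation is the summed form of the squared-distance argument for the relaxation method (Agmon, 1954; Motzkin & Schoenberg, 1954), which also underlies the proofs above. Treating a cone as a family of linear inequalities is standard for conic perceptron algorithms (see Peña & Soheili, 2015). Polyak (2001), Garber and Kretzu (2022), and Hutchinson and Alizadeh (2025) design algorithms that use half-space steps in place of projections. Our contribution is the observation that POLA, unmodified, already consists of such steps, and the shorter proof that results.

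Sec. 2 fixes the notation and Sec. 3 recalls the algorithm. The entire proof is in Sec. 4. The last two sections are supplements: Sec. 5 treats inseparable data, and Sec. 6 treats the formulation of POLA by projections.

## 2. Problem Setting

The example on round $\tau$ is a triple $(\mathbf x_\tau,\mathbf x'_\tau,y_\tau)\in\mathbb R^n\times\mathbb R^n\times\{+1,-1\}$, where $y_\tau=+1$ marks a similar pair. Put $\mathbf v_\tau=\mathbf x_\tau-\mathbf x'_\tau$. A hypothesis $\mathbf w=(A,b)$ consists of a symmetric matrix and a threshold. It calls the pair similar when $\mathbf v_\tau^tA\mathbf v_\tau\le b$, and its loss is

$$\ell_\tau(A,b)=\max\{0,\ y_\tau(\mathbf v_\tau^tA\mathbf v_\tau-b)+1\}.$$

When $A\succeq0$, the quantity $\mathbf v_\tau^tA\mathbf v_\tau$ is the squared pseudo-distance between the two instances.

We regard hypotheses as vectors in $\mathbb R^{n^2+1}$, so that $\|\mathbf w\|^2=\|A\|_F^2+b^2$ and $(\mathbf u\mathbf u^t,0)\cdot\mathbf w=\mathbf u^tA\mathbf u$. With $\boldsymbol\chi_\tau=(-y_\tau\mathbf v_\tau\mathbf v_\tau^t,\ y_\tau)$ we have

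$$\ell_\tau(\mathbf w)=\max\{0,\ 1-\boldsymbol\chi_\tau\cdot\mathbf w\},\qquad \|\boldsymbol\chi_\tau\|^2=\|\mathbf v_\tau\|^4+1 .$$

## 3. The Online Algorithm

POLA starts from $\mathbf w_1=(0,b_1)$, where $b_1\in\mathbb R$ is arbitrary. We write $\mathbf w_\tau=(A_\tau,b_\tau)$ for its hypothesis at the start of round $\tau$, and $L_\tau=\ell_\tau(\mathbf w_\tau)$ for its loss. It changes the current hypothesis $(A,b)$ by three kinds of steps.

- **Margin step.** Add $\alpha_\tau\boldsymbol\chi_\tau$, where $\alpha_\tau=L_\tau/\|\boldsymbol\chi_\tau\|^2$.
- **Matrix step** along a unit vector $\mathbf u$. If $\lambda=\mathbf u^tA\mathbf u$ is negative, add $(|\lambda|\,\mathbf u\mathbf u^t,\ 0)$.
- **Threshold step.** If $\delta=1-b$ is positive, add $(0,\delta)$.

If $L_\tau=0$, POLA does nothing. Otherwise it takes a margin step and then a correction. For $y_\tau=+1$ the correction is a matrix step along an eigenvector for the least eigenvalue of the current matrix. For $y_\tau=-1$ it is a threshold step. This is the algorithm in Fig. 1 of Shalev-Shwartz et al. (2004).

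## 4. Analysis

We state the theorem, prove it, and then draw some consequences.

**Theorem 1 (Shalev-Shwartz et al., 2004).** *Suppose that $\|\mathbf x_\tau-\mathbf x'_\tau\|^4+1\le R$ for all $\tau$. Suppose also that $\mathbf w^\star=(A^\star,b^\star)$ satisfies $A^\star\succeq0$, $b^\star\ge1$, and $\ell_\tau(A^\star,b^\star)=0$ for all $\tau$. Then, for every $T\ge1$,*

$$\sum_{\tau=1}^T\big(\ell_\tau(A_\tau,b_\tau)\big)^2\le R\,\big(\|A^\star\|_F^2+(b^\star-b_1)^2\big).$$

**Proof.** List the vectors added during the first $T$ rounds, in order, as $\mathbf s_1,\dots,\mathbf s_k$. Let $\mathbf r_i$ be $\mathbf w^\star$ minus the hypothesis just after $\mathbf s_i$ is added, and let $\mathbf r_0=\mathbf w^\star-\mathbf w_1$. Then $\mathbf w^\star-\mathbf w_1=\mathbf s_1+\dots+\mathbf s_k+\mathbf r_k$, and the terms to the right of $\mathbf s_i$ sum to $\mathbf r_i$. Squaring gives

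$$\|\mathbf w^\star-\mathbf w_1\|^2=\sum_{i=1}^k\|\mathbf s_i\|^2+\|\mathbf r_k\|^2+2\sum_{i=1}^k\mathbf s_i\cdot\mathbf r_i . \tag{1}$$

A margin step ends with $\boldsymbol\chi_\tau\cdot\mathbf w=(1-L_\tau)+L_\tau=1$, a matrix step with $\mathbf u^tA\mathbf u=\lambda+|\lambda|=0$, and a threshold step with $b=1$. Hence $\mathbf s_i\cdot\mathbf r_i$ equals, respectively,

$$\alpha_\tau(\boldsymbol\chi_\tau\cdot\mathbf w^\star-1),\qquad |\lambda|\,\mathbf u^tA^\star\mathbf u,\qquad \delta\,(b^\star-1). \tag{2}$$

These are non-negative because $\ell_\tau(\mathbf w^\star)=0$, $A^\star\succeq0$, and $b^\star\ge1$. We may therefore discard everything on the right of Eq. (1) except the squared lengths of the margin steps, which are $L_\tau^2/\|\boldsymbol\chi_\tau\|^2\ge L_\tau^2/R$. The left side is $\|A^\star\|_F^2+(b^\star-b_1)^2$. ∎

The proof does not use that $\mathbf u$ is an eigenvector, or that any $A_\tau$ is PSD. Thus **Theorem 1 remains true if each round ends with any finite sequence of matrix and threshold steps.** For example, an iterative eigenvector computation may be stopped at any unit vector $\mathbf u$, with $\lambda=\mathbf u^tA\mathbf u$. The correction is then generally not a projection onto the PSD cone, and the matrix may remain indefinite, but the loss bound is unchanged.

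Shalev-Shwartz et al. mention that the unsquared losses can also be bounded, by a more involved argument that they omit. One such bound follows from Eq. (1) by the familiar device of rescaling the target.

**Corollary 2.** *Under the assumptions of Theorem 1,*

$$\sum_{\tau=1}^T\big(L_\tau^2+2L_\tau\big)\le R\,\big(4\|A^\star\|_F^2+(2b^\star-b_1)^2\big).$$

**Proof.** Replace $\mathbf w^\star$ by $2\mathbf w^\star$ in Eqs. (1) and (2). All cross terms remain non-negative, and that of a margin step is now at least $\alpha_\tau\ge L_\tau/R$. ∎

## 5. The Inseparable Case

For inseparable data, Shalev-Shwartz et al. change the step size to $\alpha_\tau=L_\tau/(\|\boldsymbol\chi_\tau\|^2+\gamma)$, with $\gamma>0$. They point to the techniques of Crammer et al. (2003) for a relative loss bound. Eq. (1) gives a bound of this kind directly.

**Theorem 3.** *Suppose that $\|\mathbf v_\tau\|^4+1\le R$ for all $\tau$. For any $A^\star\succeq0$ and $b^\star\ge1$, with $L^\star_\tau=\ell_\tau(A^\star,b^\star)$, the modified algorithm satisfies*

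$$\sum_{\tau=1}^TL_\tau^2\le(R+\gamma)\Big(\|A^\star\|_F^2+(b^\star-b_1)^2+\frac1\gamma\sum_{\tau=1}^T(L_\tau^\star)^2\Big).$$

**Proof.** Matrix and threshold steps still contribute non-negative terms to Eq. (1). A margin step now ends with $\boldsymbol\chi_\tau\cdot\mathbf w=1-\gamma\alpha_\tau$, while $\boldsymbol\chi_\tau\cdot\mathbf w^\star\ge1-L_\tau^\star$. Its contribution $\|\mathbf s_i\|^2+2\,\mathbf s_i\cdot\mathbf r_i$ is therefore at least

$$\alpha_\tau^2\|\boldsymbol\chi_\tau\|^2+2\alpha_\tau(\gamma\alpha_\tau-L_\tau^\star)=\frac{L_\tau^2}{\|\boldsymbol\chi_\tau\|^2+\gamma}+\frac{(\gamma\alpha_\tau-L_\tau^\star)^2-(L_\tau^\star)^2}{\gamma}\ \ge\ \frac{L_\tau^2}{R+\gamma}-\frac{(L_\tau^\star)^2}{\gamma}.$$

On rounds without a margin step the last expression is at most zero. Summing over the rounds proves the claim. ∎

## 6. The Formulation by Projections

Theorem 1 was originally stated for the pseudo-code recalled in Sec. 3. POLA is also described as projecting onto $C_\tau=\{\mathbf w:\ell_\tau(\mathbf w)=0\}$ and then onto $C_a=\{(A,b):A\succeq0,\ b\ge1\}$. The two descriptions can differ when $b_1<1$, so we check that the bound also covers the second. By the remark after Theorem 1, it suffices to express both projections by steps.

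Suppose that mutually orthogonal steps lead from $\mathbf w$ to a point $\mathbf w'$ of a set $C$, and that their cross terms (2) are non-negative for every $\mathbf w^\star\in C$. Eq. (1), applied to these steps, gives

$$\|\mathbf w^\star-\mathbf w\|^2\ge\|\mathbf w'-\mathbf w\|^2+\|\mathbf w^\star-\mathbf w'\|^2\qquad\text{for all }\mathbf w^\star\in C,$$

so $\mathbf w'$ is the unique point of $C$ nearest to $\mathbf w$. For $C_\tau$, take the margin step. For $C_a$, take a matrix step along each vector of an orthonormal eigenbasis of the current matrix, and then a threshold step. These steps are mutually orthogonal and end in $C_a$, as required.

Finally, although the loss bound does not depend on it, we recall why the algorithm of Sec. 3 produces pseudo-metrics. Suppose that $A_\tau\succeq0$. A margin step with $y_\tau=-1$ adds a PSD matrix. A margin step with $y_\tau=+1$ leaves the quadratic form unchanged on $\mathbf v_\tau^\perp$, which contains a nonzero vector of every two-dimensional subspace. It therefore creates at most one negative eigenvalue, and the matrix step removes it.
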